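# Asymptotically Efficient Nested Estimation in Any Dimension with Application to Portfolio Risk Measurement

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the best asymptotic variance with which the risk $\mathrm E[g(L)]$ of a portfolio can be estimated when its loss $L$ is a sum of conditional expectations. The law of the risk factors is known, inner simulation runs are charged to a budget, and their outputs have ten finite moments. We treat smooth functions $g$, hockey-stick functions when $L$ has a bounded density near the threshold, and indicator functions when the portfolio has two conditionally independent parts with Lipschitz loss densities. A hybrid of nearest-neighbor smoothing and nested simulation is unbiased and asymptotically normal at the square-root rate, in every fixed dimension and with no smoothness assumption on the pricing functions. Under a regularity condition on the simulation noise, no adaptive procedure has a smaller local asymptotic risk. We extend the result to value at risk and expected shortfall. When instruments are simulated separately, the optimal variance for these measures is that of a single repricing of the portfolio, with each instrument's noise level averaged over the relevant tail scenarios.

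**Keywords:** nested estimation; efficiency bound; portfolio decomposition; portfolio risk measurement

## 1. Introduction

Many measures of portfolio risk have the form

$$\alpha=\mathrm E[g(L)],\qquad L=\mathrm E[Y\mid X].\tag{1}$$

Here $X\in\mathbb R^d$ collects the risk factors at the risk horizon, $Y$ is the discounted loss along a simulated path, and $L$ is the mark-to-market loss. The usual choices of $g$ are a smooth function, a hockey-stick function and an indicator function. Estimating $\alpha$ by simulation is called *nested estimation*. The expensive part is the inner simulation of $Y$ given $X$, and we write $\Gamma$ for its budget.

One family of methods replicates the inner simulation at each scenario. Uniform replication has mean squared error (MSE) of order $\Gamma^{-2/3}$ (Gordy and Juneja 2010), and sequential allocation improves on this (Broadie et al. 2011). Multilevel methods reach $\Gamma^{-1}$ for smooth and hockey-stick functions (Bujok et al. 2015, Giles and Goda 2019). For indicators they reach $\Gamma^{-1}\log^2\Gamma$ (Giles and Haji-Ali 2019), and Xu and Wang (2026) combine them with preintegration. Nguyen (2027) studies the optimal order of adaptive replication for convex penalties.

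A second family shares information between scenarios. It includes regression (Broadie et al. 2015) and kernel ridge and sieve methods (Wang et al. 2024, Liu et al. 2023), whose accuracy depends on approximability or smoothness. Likelihood-ratio recycling attains $\Gamma^{-1}$ when transition densities can be evaluated (Zhang et al. 2022).

Our starting point is the work of Hong, Juneja and Liu (2017). For kernel smoothing they state the rate $\Gamma^{-\min(1,4/(d+2))}$, which deteriorates quickly with $d$. Their remedy is the decomposition

$$L=\sum_{i=1}^l m_i(X_{(i)}),\qquad m_i(X_{(i)})=\mathrm E[Y^i\mid X],\tag{2}$$

where $Y^i$ is the loss of the $i$th group of instruments and $X_{(i)}$ is the subvector of factors on which that group depends. They support the decomposition, and a nearest-neighbor implementation, by experiments. Their Remark 3 suggests that a hybrid of smoothing and nested simulation may outperform both when some instruments are high dimensional, and leaves its analysis open.

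This literature mostly compares rates. Optimal constants are known within particular families of estimators (Sun et al. 2011), and for independent pairs $(X,Y)$ under smoothness assumptions (Da Veiga and Gamboa 2013). To our knowledge, the following questions have remained open.

1. What is the smallest asymptotic error of any simulation procedure, constant included, and how does the decomposition change it?
2. Can that error be attained when instruments depend on many factors and their prices have no known smoothness?

The answer to the first question is the value $V^*$ of a convex design problem (Theorem 3.2, which needs a condition on the noise). Suppose, for example, that group $i$ is simulated separately, at cost $c_i$ and with conditional standard deviation $\sigma_i(X_{(i)})$. Then

$$V^*=\Big(\sum_{i=1}^l\sqrt{c_i}\;\mathrm E\big[|w_i|\,\sigma_i\big]\Big)^2,\qquad w_i=\mathrm E[g'(L)\mid X_{(i)}].\tag{3}$$

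The general bound also allows several groups to be simulated on a common path.

The answer to the second question is yes, under the moment and density conditions summarized in the abstract. We construct an unbiased estimator with $\Gamma\cdot\mathrm{MSE}\to V^*$ (Theorem 3.1). Nearest-neighbor smoothing is used to linearize the problem, and almost the entire budget goes to the linear term. Nested simulation then removes the linearization error at a vanishing fraction of the budget, however slowly the smoother converges.

For the indicator, the decomposition plays a second role. Simulating each of two parts of the portfolio at $M$ scenarios yields $M^2$ portfolio scenarios. This removes the logarithmic factors of multilevel simulation without likelihood ratios.

Several ingredients come from elsewhere. The linearization is the one-step method (Bickel et al. 1993). The design problem is an infinite-dimensional version of those of Elfving (1952) and Sagnol (2011). Adaptive allocation and its efficiency bounds are known for treatment effects (Hahn et al. 2011, Armstrong 2022). Randomized debiasing follows Rhee and Glynn (2015) and Blanchet and Glynn (2015), and Nguyen (2027) applies it to the dyadic pieces of a nonsmooth function. Recombining independent samples goes back to U-statistics; see Frees (1994) and Kuntz et al. (2022).

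Section 2 defines the bound and the estimator, and Section 3 proves the main theorems. Section 4 treats costly scenarios drawn from an unknown law. Section 5 gives the applications to portfolios, and Section 6 concludes. The remaining proofs are in the appendix.

## 2. A Hybrid Approach

### 2.1. Background

Let $X$ have law $P$, and let $L$ be as in (2). The subvectors $X_{(i)}$ may overlap and may have any dimension. The functions $m_i$ are only assumed measurable. Taking $l=1$ gives the general problem (1).

The simulator offers several *run types*. A type $a$ is a subset of $\{1,\dots,l\}$, and for each group $i$ we fix a type $a(i)$ containing it. A run of type $a$ at scenario $x$ costs $c_a>0$. It returns a fresh vector $Y_a=(Y^i)_{i\in a}$ with mean $m_a(x)=(m_i(x_{(i)}))_{i\in a}$ and covariance matrix $\Sigma_a(x)$. The laws of these outputs are unknown.

Except in Section 4, only runs are charged. The law $P$ is known, and sampling from it, conditioning under it and integrating known functions are free.

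A *procedure* chooses types and scenarios sequentially, possibly at random, and eventually returns an estimate. Its expected cost must be at most $\Gamma$, whatever the output laws. It may revisit scenarios. Because conditional laws are defined only almost everywhere, we require it to avoid any given $P$-null set with probability one.

We write $|\cdot|$ for the Euclidean or Frobenius norm. The symbols $\mathrm E_X$ and $\|\cdot\|_r$ denote integration and norms under $P$, with any fitted functions held fixed. Constants $C$ may depend on the model but not on $\Gamma$.

**Assumption 1.** $\mathrm E|Y_a|^{10}<\infty$ for every type $a$, when the scenario has law $P$.

**Assumption 2.** One of the following holds.

- **(S)** The function $g$ has a Lipschitz derivative.
- **(H)** $g(t)=(t-y)^+$, and $L$ has a bounded density near $y$.
- **(I)** $g(t)=1_{\{t\ge y\}}$, and the portfolio is *diversified* in the following sense. There are a known partition of the groups into $I_1,I_2$ and a known function $X_0$ of $X$ such that $(X_{(i)})_{i\in I_1}$ and $(X_{(i)})_{i\in I_2}$ are independent given $X_0$. Given $X_0$, each $L_r=\sum_{i\in I_r}m_i$ has a density $f_r$ that is bounded by $\Lambda$ and $\Lambda$-Lipschitz, where $\Lambda=\Lambda(X_0)$ and $\mathrm E\Lambda^4<\infty$.

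**Remark 1.** The variable $X_0$ represents common factors, which may be latent variables appended to $X$. Suppose that the factors are nonsingular Gaussian and that two of them never occur in the same group. We can split a small independent normal component off each of the two, and let $X_0$ be what remains of the factor vector. This gives the required independence. The density condition holds if, for example, each part of the loss has a slope bounded away from zero and a bounded second derivative in its own factor.

### 2.2. The Efficiency Bound

In cases (S) and (H), let $w_i=\mathrm E[g'(L)\mid X_{(i)}]$. In case (I), let $w_i$ be the conditional density of $L$ at $y$ given $X_{(i)}$. Explicitly, $w_i=\mathrm E[f_2(y-L_1)\mid X_{(i)}]$ for $i\in I_1$, and symmetrically for $i\in I_2$.

Let $\mathcal W$ be the Hilbert space of tuples $h=(h_i(X_{(i)}))_{i\le l}$, with $\langle w,h\rangle=\sum_i\mathrm E[w_ih_i]$. Write $h_a=(h_i)_{i\in a}$. For a tuple $u=(u_a)$ of square-integrable functions $u_a(x)\in\mathbb R^a$, let $\|u\|$ be its $L^2$ norm and define

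$$(Au)_i=\sum_{a\ni i}\mathrm E[u_{a,i}(X)\mid X_{(i)}],\qquad N(u)=\sum_a\mathrm E\sqrt{c_a\,u_a^\top\Sigma_au_a}.$$

The vector $u_a$ is the weight placed on the outputs of type $a$. The constraint $Au=w$ makes the weighted outputs unbiased for $\langle w,m\rangle$. Set

$$K(w)=\inf\{N(u):Au=w\},\qquad K=K(w),\qquad V^*=K^2.\tag{4}$$

Placing $w_i$ in coordinate $i$ of type $a(i)$ defines an isometry $R$ with $ARw=w$. Also $N(u)\le C\|u\|$. Hence $K(\cdot)$ is a continuous seminorm on $\mathcal W$. The following dual form is proved in Section A.1.

**Lemma 2.1.** *$K$ is the maximum of $\langle w,h\rangle$ over all $h\in\mathcal W$ that satisfy, for almost every $x$,*

$$(v^\top h_a)^2\le c_a\,v^\top\Sigma_av\qquad\text{for all }a\text{ and }v\in\mathbb R^a.\tag{5}$$

### 2.3. A Hybrid Estimator

We use two standard devices.

*Poisson averaging.* If a random variable $D$ can be generated at expected cost $b$, call $W(D)=b\,\mathrm E[D^2]$ its *work*. Given a budget $B$, generate a Poisson number of copies with mean $B/b$, and divide their sum by $B/b$. The result has mean $\mathrm ED$, expected cost $B$ and variance $W(D)/B$.

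*Randomized debiasing.* Fix a scenario, a set $I$ of groups and an integer $j\ge1$. A replication consists of one run of each type. It yields $\xi=\sum_{i\in I}Y^i$, with $Y^i$ read from type $a(i)$, and $\xi$ has mean $\mu=\sum_{i\in I}m_i$.

Draw a level $k\ge0$ with probability $\pi_k\propto2^{-3k/2}$, and make $j2^k$ replications. Let $\bar\xi$ be their average, and let $\bar\xi',\bar\xi''$ be the averages of the two halves. With $[z]$ denoting the unit mass at $z$, define signed measures

$$\nu_0=[\bar\xi],\qquad \nu_k=[\bar\xi]-\tfrac12[\bar\xi']-\tfrac12[\bar\xi'']\quad(k\ge1),\qquad \nu=\nu_k/\pi_k.$$

The expected cost of $\nu$ is at most $Cj$. Let $e_k$ be the largest distance from $\mu$ to an average appearing in $\nu_k$. When the scenario has law $P$, the Marcinkiewicz–Zygmund inequality and Taylor's theorem give

$$(\mathrm Ee_k^{10})^{1/10}\le C(j2^k)^{-1/2},\qquad |\nu_k(\psi)|\le\mathrm{Lip}(\psi')\,e_k^2\quad(k\ge1).\tag{6}$$

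If $\psi'$ is Lipschitz, the conditional means of $\nu_k(\psi)$ telescope, and $\mathrm E[\nu(\psi)\mid X]=\psi(\mu)$.

The estimator has four steps.

**Step 1: Smoothing.** Draw $n=\lceil\sqrt\Gamma\rceil$ scenarios and make two runs $Y_a,Y_a'$ of each type at each. Estimate $m_i$ by $\hat m_i$, the average of $Y^i$ over the $\lceil\sqrt n\rceil$ nearest neighbors in the coordinates $X_{(i)}$. Estimate $\Sigma_a$ by $\hat\Sigma_a$, the corresponding average in $X$ of $\frac12(Y_a-Y_a')(Y_a-Y_a')^\top$. Put $\hat L=\sum_i\hat m_i$, and define the error $\zeta\ge0$ by

$$\zeta^4=\sum_i\|\hat m_i-m_i\|_4^4+\sum_a\|\hat\Sigma_a-\Sigma_a\|_2^2.$$

Next, make four runs of each type at each of $n$ new scenarios. Let $S_a,S_a'$ be the sample covariances of the first and second pairs of runs. Let $\tilde\eta$ be the average over these scenarios of

$$\sum_i\prod_{k=1}^4(Y^i_k-\hat m_i)+\sum_a\mathrm{tr}\big[(S_a-\hat\Sigma_a)(S_a'-\hat\Sigma_a)\big].\tag{7}$$

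This is conditionally unbiased for $\zeta^4$. Set

$$\hat\eta=|\tilde\eta|+1/n,\qquad \delta=1/\log(e+1/\hat\eta).$$

We denote all the data of Step 1 by $\mathcal P$.

**Step 2: Linearization.** In case (S), let $g_\varepsilon=g$. Otherwise, let $g_\varepsilon$ be the convolution of $g$ with a fixed smooth symmetric density rescaled to $[-\varepsilon,\varepsilon]$. In every case $\mathrm{Lip}(g_\delta')\le C\delta^{-2}$. Define

$$\hat w_i=\mathrm E_X[g_\delta'(\hat L)\mid X_{(i)}],\qquad \psi_\varepsilon=g_{\varepsilon/2}-g_\varepsilon,$$

$$\chi_X(z)=g_\delta(z)-g_\delta(\hat L)-g_\delta'(\hat L)(z-\hat L).$$

Since $m_i-\hat m_i$ depends only on $X_{(i)}$, we have the exact identity

$$\alpha=\mathrm E_X[g_\delta(\hat L)]+\langle\hat w,m-\hat m\rangle+\mathrm E_X[\chi_X(L)]+\sum_{\varepsilon=\delta,\delta/2,\dots}\mathrm E[\psi_\varepsilon(L)].\tag{8}$$

The first term is known. The next two steps estimate the others.

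**Step 3: Main runs.** For a tuple $u$, put

$$\rho_a=\sqrt{u_a^\top(\hat\Sigma_a+\delta^4\mathrm{Id})u_a},\qquad \hat N(u)=\sum_a\sqrt{c_a}\,\mathrm E_X\rho_a.$$

Choose $\hat u$ to minimize $\hat N(u)+\delta\|u\|$ subject to $Au=\hat w$, up to an error $\delta$. A measurable choice is $R\hat w$ plus the first suitable member of a dense sequence in the kernel of $A$. Let $\hat K=\hat N(\hat u)$, and evaluate $\rho_a$ at $\hat u$ from now on. The budget for this step is

$$\Gamma_1=\Gamma\big(1-\tfrac12\delta^{1/40}\big)-6n\sum_ac_a.$$

Make one run of type $a$ at each point of a Poisson process with intensity $\lambda_a(x)P(dx)$, and compute

$$T=\sum_{\text{runs}}\frac{\hat u_a^\top(Y_a-\hat m_a)}{\lambda_a},\qquad\text{where }\lambda_a=\frac{\Gamma_1\rho_a}{\sqrt{c_a}\,\hat K}.$$

If $\hat K=0$, then $\hat u=0$ and we set $T=0$. In all cases $\mathrm E[T\mid\mathcal P]=\langle\hat w,m-\hat m\rangle$, and the expected cost is at most $\Gamma_1$.

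**Step 4: Nested corrections.** Estimate the third term of (8) by Poisson averaging of $\nu(\chi_X)$ with budget $\Gamma\delta^{1/40}/120$. Here $X\sim P$, the set $I$ contains all groups, and $j=\lceil\delta^{-5}\rceil$.

Estimate each $\mathrm E[\psi_\varepsilon(L)]$ by Poisson averaging of a variable $D_\varepsilon$ with budget $\Gamma\varepsilon^{1/40}/120$, now with $j=\lceil\varepsilon^{-2}\rceil$. In case (S) these terms vanish. In case (H), take $D_\varepsilon=\nu(\psi_\varepsilon)$.

In case (I), let $M=\lceil\varepsilon^{-1.95}\rceil$. Draw $X_0$, and then $2M$ independent scenarios given $X_0$. At the first $M$, generate measures $\nu^{1,1},\dots,\nu^{1,M}$ for the groups in $I_1$. At the others, generate $\nu^{2,1},\dots,\nu^{2,M}$ for $I_2$. Recombine them by convolution:

$$D_\varepsilon=\frac1{M^2}\sum_{s,t=1}^M(\nu^{1,s}*\nu^{2,t})(\psi_\varepsilon).\tag{9}$$

All these estimates are generated independently given $\mathcal P$. Their budgets sum to at most $\frac12\Gamma\delta^{1/40}$, so almost surely only finitely many runs are made. With $Q$ denoting their sum, the *hybrid estimator* is

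$$\hat\alpha=\mathrm E_X[g_\delta(\hat L)]+T+Q.$$

For all large $\Gamma$ we have $\Gamma_1\ge\Gamma/4$, and the total expected cost is at most $\Gamma$.

## 3. Asymptotic Properties

Assumptions 1 and 2 hold throughout this section. The smoother may converge arbitrarily slowly. The next lemma, proved in Section A.2, shows that $\delta$ adapts to its speed.

**Lemma 3.1.** *We have $\delta\to0$ in probability and $1/\log(e+n)\le\delta\le1$. For every fixed $r\ge0$, $\delta^{-r}\zeta\to0$ in $L^8$. Moreover, $\mathrm E\|\hat m_i\|_8^8$ is bounded.*

### 3.1. Analysis of the Smooth Terms

We first compare the estimated weights with $w$. Replacing $\hat L$ by $L$ changes $\hat w$ by at most $C\delta^{-2}\zeta$. The remaining error is zero in case (S) and at most $C\sqrt\delta$ in case (H).

In case (I), take $i\in I_1$ and condition first on $X_0$ and the factors of $I_1$. The conditional mean of $g_\delta'(L)$ is within $\Lambda\delta$ of $f_2(y-L_1)$. The same argument applies to $I_2$. Thus, in all cases,

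$$\|\hat w-w\|\le C(\delta^{-2}\zeta+\sqrt\delta).\tag{10}$$

The inequality $|\sqrt s-\sqrt t|\le\sqrt{|s-t|}$ and the Cauchy–Schwarz inequality give

$$|\hat N(u)-N(u)|\le C(\zeta+\delta^2)\|u\|.\tag{11}$$

Let $\Phi=\hat K+\delta\|\hat u\|$. Fix any $u$ with $Au=w$. Then $u+R(\hat w-w)$ is feasible in Step 3, so

$$\Phi\le N(u)+\delta+C\|\hat w-w\|+C(\zeta+\delta)\big(\|u\|+\|\hat w-w\|\big).$$

Lemma 3.1 and (10) show that all terms after the first vanish in $L^4$. Since $N(u)$ can be arbitrarily close to $K$, we obtain $(\Phi-K)^+\to0$ in $L^4$. Conversely, $\|\hat u\|\le\Phi/\delta$, so (11) gives

$$\hat K\ge K(\hat w)-C(\zeta/\delta+\delta)\Phi=K-o_P(1).$$

As $\hat K\le\Phi$, both $\hat K$ and $\Phi$ converge to $K$ in $L^4$.

Write $\Delta_a=m_a-\hat m_a$. The variance formula for a Poisson sum gives

$$\Gamma_1\mathrm{Var}(T\mid\mathcal P)=\hat K\sum_a\sqrt{c_a}\,\mathrm E_X\!\left[\frac{\hat u_a^\top(\Sigma_a+\Delta_a\Delta_a^\top)\hat u_a}{\rho_a}\right].$$

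The numerator differs from $\rho_a^2$ by at most $|\hat u_a|^2(|\Sigma_a-\hat\Sigma_a|+|\Delta_a|^2+\delta^4)$. Also $\rho_a\ge\delta^2|\hat u_a|$. Therefore

$$\big|\Gamma_1\mathrm{Var}(T\mid\mathcal P)-\hat K^2\big|\le C\Phi^2(\delta^{-3}\zeta^2+\delta),\tag{12}$$

and the right side vanishes in $L^1$. The same lower bound on $\rho_a$ and the Cauchy–Schwarz inequality yield

$$\Gamma^{3/2}\sum_a\mathrm E\!\left[\frac{|\hat u_a^\top(Y_a-\hat m_a)|^3}{\lambda_a^2}\,\middle|\,\mathcal P\right]\le C\Gamma^{-1/2}\delta^{-5}\Phi^3\Big(1+\sum_i\|\hat m_i\|_6^3\Big)=o_P(1),\tag{13}$$

where the scenario inside the expectation has law $P$.

Finally, $|\chi_X(z)|\le C\delta^{-2}(z-\hat L)^2$ and $\mathrm{Lip}(\chi_X')\le C\delta^{-2}$. Since $\sum_k4^{-k}/\pi_k<\infty$, (6) gives

$$\mathrm E[\nu(\chi_X)^2\mid\mathcal P]\le C\delta^{-4}(\zeta^4+j^{-2}).$$

We multiply by the cost $Cj$, with $j=\lceil\delta^{-5}\rceil$, and collect the conclusions.

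**Proposition 3.1.** *We have $\hat K\to K$ in probability, $\Gamma\,\mathrm{Var}(T\mid\mathcal P)\to V^*$ in $L^1$, and (13). Given $\mathcal P$,*

$$W(\nu(\chi_X))\le C(\delta^{-9}\zeta^4+\delta).$$

The last bound explains why the dimension disappears. The linearization error may be much larger than $\Gamma^{-1/2}$, but the work needed to estimate it tends to zero.

### 3.2. Analysis for Hockey-Stick and Indicator Functions

For $0<\varepsilon\le1$, call $\psi$ an *$\varepsilon$-bump* if it vanishes outside $[y-\varepsilon,y+\varepsilon]$ and $|\psi^{(r)}|\le C\varepsilon^{-r}$ for $0\le r\le4$. In case (H), $\psi_\varepsilon/\varepsilon$ is such a bump. In case (I), $\psi_\varepsilon$ is one, and symmetry of the smoothing density gives $\int\psi_\varepsilon=0$.

**Lemma 3.2.** *Let $\psi$ be an $\varepsilon$-bump and let $j=\lceil\varepsilon^{-2}\rceil$.*

*(a) If $L$ has a bounded density near $y$, then $\nu(\psi)$ is unbiased for $\mathrm E\psi(L)$ and has work at most $C\varepsilon^{-1.7}$.*

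*(b) If the portfolio is diversified and $\int\psi=0$, then (9), applied to $\psi$, is unbiased for $\mathrm E\psi(L)$ and has work at most $C\varepsilon^{0.05}$.*

**Proof.** In both cases $\Pr(|L-y|\le t)\le Ct$ for all $t>0$. Put $G_0=1$ and $G_k=e_k^2/\varepsilon^2$ for $k\ge1$. By (6), $(\mathrm EG_k^5)^{1/5}\le C2^{-k}$.

(a) We have $|\nu_k(\psi)|\le CG_k1_E$, where $E=\{|L-y|\le\varepsilon+e_k\}$. Moreover,

$$\Pr(E)\le\Pr(|L-y|\le2\sqrt\varepsilon)+\Pr(e_k>\sqrt\varepsilon)\le C\sqrt\varepsilon.$$

Hölder's inequality gives $\mathrm E[\nu_k(\psi)^2]\le C4^{-k}\Pr(E)^{3/5}\le C4^{-k}\varepsilon^{0.3}$. Divide by $\pi_k$, sum over $k$, and multiply by the cost $C\varepsilon^{-2}$.

(b) Let $U=(\nu^1*\nu^2)(\psi)$ be one summand of (9). Apply unbiasedness to each measure in turn. Given the two scenarios, $U$ has mean $\psi(L_1+L_2)$, with each part evaluated at its own scenario. By conditional independence, this sum has the law of $L$.

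Let the two levels be $k$ and $k'$. Each positive level takes a second difference, so

$$|(\nu^1_k*\nu^2_{k'})(\psi)|\le CG^1_kG^2_{k'}1_E,\qquad E=\{|L_1+L_2-y|\le\varepsilon+e^1_k+e^2_{k'}\}.$$

As before, $\Pr(E)\le C\sqrt\varepsilon$. Hölder's inequality bounds the second moment by $C4^{-k-k'}\Pr(E)^{1/5}$. Dividing by $\pi_k\pi_{k'}$ and summing gives

$$\mathrm EU^2\le C\varepsilon^{0.1}.\tag{14}$$

Next, $\mathrm E[U\mid X_0,\nu^1]=\nu^1(\Psi)$, where $\Psi(z)=\int\psi(z+t)f_2(t)\,dt$. Both $\psi$ and $\psi''$ integrate to zero, and $f_2$ varies by at most $2\Lambda\varepsilon$ over the range of integration. Hence $|\Psi|\le C\Lambda\varepsilon^2$ and $|\Psi''|\le C\Lambda$. It follows that $|\nu_k^1(\Psi)|\le C\Lambda\varepsilon^2G_k^1$, and therefore

$$\mathrm E\big[\mathrm E[U\mid X_0,\nu^1]^2\big]\le C\varepsilon^4.\tag{15}$$

The same bound holds with $\nu^2$ in place of $\nu^1$. By Jensen's inequality, it also holds when we condition on $X_0$ alone.

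Two distinct summands of (9) share at most one measure. They are independent given $X_0$ and that measure, so (15) bounds the mean of their product by $C\varepsilon^4$. With (14), the second moment of (9) is at most $C(\varepsilon^4+M^{-2}\varepsilon^{0.1})$. Its cost is at most $CM\varepsilon^{-2}$. Its work is thus at most

$$C\big(M\varepsilon^2+M^{-1}\varepsilon^{-1.9}\big)\le C\varepsilon^{0.05}.\qquad\square$$

In both cases (H) and (I), the lemma gives $W(D_\varepsilon)\le C\varepsilon^{1/20}$. With the budgets of Step 4 and Proposition 3.1,

$$\Gamma\,\mathrm{Var}(Q\mid\mathcal P)\le C\delta^{-1/40}(\delta^{-9}\zeta^4+\delta)+C\delta^{1/40}\longrightarrow0\quad\text{in }L^1.\tag{16}$$

### 3.3. Optimal Mean Squared Error

A lower bound must involve nearby models, because a procedure could guess the answer in a single model. A *tilt* is a family of bounded functions $s_a(x,Y_a)$ such that, for some $h\in\mathcal W$ and almost every $x$,

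$$\mathrm E[s_a\mid x]=0,\qquad \mathrm E[Y_as_a\mid x]=h_a(x).$$

For small $|\theta|$, multiply each output law by $1+\theta s_a$. The resulting model has the same decomposition, with $m_i+\theta h_i$ in place of $m_i$. Its risk is

$$\alpha_\theta=\mathrm E[g(L+\theta H)],\qquad H=\sum_ih_i.$$

The following lemma is proved in Section A.3.

**Lemma 3.3.** *For every $h\in\mathcal W$, $\alpha_\theta=\alpha+\theta\langle w,h\rangle+o(\theta)$.*

**Theorem 3.1.** *Under Assumptions 1 and 2, the hybrid estimator is unbiased and*

$$\Gamma\,\mathrm E[(\hat\alpha-\alpha)^2]\longrightarrow V^*.$$

*For every tilt and every sequence $\theta=O(\Gamma^{-1/2})$, including $\theta=0$, we have under the tilted model*

$$\sqrt\Gamma\,(\hat\alpha-\alpha_\theta)\Rightarrow\mathcal N(0,V^*),\qquad \hat K^2\to V^*\text{ in probability}.$$

**Proof.** Given $\mathcal P$, the terms of $Q$ are independent and have summable variances. Their series therefore converges in $L^2$, and (8) gives $\mathrm E[\hat\alpha\mid\mathcal P]=\alpha$. The MSE statement follows from Proposition 3.1 and (16). Also, at $\theta=0$,

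$$\hat\alpha-\alpha=T-\langle\hat w,m-\hat m\rangle+o_P(\Gamma^{-1/2}),\tag{17}$$

and the remainder depends only on the data of Steps 1 and 4.

These two steps make $o(\Gamma)$ runs in expectation. Each run contributes at most $C\theta^2$ to the Kullback–Leibler divergence from the original to the tilted model. By the chain rule and Pinsker's inequality, the total variation distance between the two laws of these data tends to zero. Hence (17), and all our convergence-in-probability statements about functions of $\mathcal P$, remain valid under the tilt.

Under the tilt, the conditional mean of $T$ is $\langle\hat w,m-\hat m\rangle+\theta\langle\hat w,h\rangle$. Its conditional variance and the left side of (13) change by factors $1+O(\theta)$. By the formula for Poisson sums, the conditional log-characteristic function of the centered $\sqrt\Gamma\,T$ at $t$ is

$$-\tfrac12t^2\,\Gamma\,\mathrm{Var}_\theta(T\mid\mathcal P),$$

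up to an error of at most $|t|^3$ times the tilted quantity (13). Using (10), we conclude that

$$\sqrt\Gamma\,\big(\hat\alpha-\alpha-\theta\langle w,h\rangle\big)\Rightarrow\mathcal N(0,V^*).\tag{18}$$

Lemma 3.3 completes the proof. $\square$

In particular, if $V^*>0$, the usual normal interval with standard error $\hat K/\sqrt\Gamma$ has asymptotically exact coverage.

For a sequence of procedures with estimates $\tilde\alpha$, define the *local asymptotic risk*

$$\mathcal R=\sup_{\text{tilts}}\ \sup_{t,b>0}\ \liminf_{\Gamma\to\infty}\ \sup_{|\theta|\le t/\sqrt\Gamma}\mathrm E_\theta\big[\min\{b,\Gamma(\tilde\alpha-\alpha_\theta)^2\}\big].$$

Tilted models need not satisfy the density conditions of Assumption 2, but Theorem 3.1 covers them. Thus the hybrid estimator has $\mathcal R=V^*$. To show that no procedure does better, we need a condition on the noise.

**Assumption 3.** One of the following holds.

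(a) The standardized outputs $Z=(\Sigma_a^+)^{1/2}(Y_a-m_a)$ are square integrable uniformly in $x$. Here $+$ denotes the pseudoinverse.

(b) The components of each run are independent, and the law of $Y^i$ depends only on $x_{(i)}$, whatever the run type.

Condition (b) is automatic when $l=1$ and $X_{(1)}=X$.

**Theorem 3.2.** *Under Assumptions 1–3, every sequence of procedures has $\mathcal R\ge V^*$.*

**Proof.** We may assume $K>0$. Fix $\gamma\in(0,1)$, and let $h$ attain the maximum in Lemma 2.1. By (5), $h_a=\Sigma_a^{1/2}\beta_a$ for some $\beta_a$ in the range of $\Sigma_a$ with $|\beta_a|^2\le c_a$.

Under (a), let $Z^B=Z1_{\{|Z|\le B\}}$ and $F=\mathrm E[Z^B(Z^B)^\top\mid x]$. Choose $B$ so that $F\succeq(1-\gamma)\mathrm{Id}$ on the range of $\Sigma_a$, uniformly in $x$. Set

$$s_a=\beta_a^\top F^+\big(Z^B-\mathrm E[Z^B\mid x]\big).$$

This function is bounded and centered. It satisfies $\mathrm E[Y_as_a\mid x]=\Sigma_a^{1/2}FF^+\beta_a=h_a$, and

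$$\mathrm E[s_a^2\mid x]\le\beta_a^\top F^+\beta_a\le c_a/(1-\gamma).\tag{19}$$

Under (b), first set $h_i$ to zero wherever the truncated second moment of the standardized $Y^i$ is below $1-\gamma$. This set is defined by $x_{(i)}$ alone, and the modified $h$ tends to the original in $\mathcal W$ as $B\to\infty$. Apply the construction to each component, and let $s_a$ be the sum over $i\in a$. By independence, this is a tilt with the bound in (19).

In either case, we have a tilt with that bound and with $K'=\langle w,h\rangle\ge(1-\gamma)K$.

One run carries Fisher information $\mathrm E[s_a^2/(1+\theta s_a)\mid x]$. The scores of successive runs are martingale differences, and the rule for choosing runs does not involve $\theta$. Thus a procedure cut off after any fixed number of runs has information at most

$$\mathcal I=(1+o(1))\,\Gamma/(1-\gamma),$$

uniformly in the cutoff and in $|\theta|\le t/\sqrt\Gamma$.

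Let $\tilde\theta$ be $(\tilde\alpha-\alpha)/K'$, clipped to this interval. The van Trees inequality (Gill and Levit 1995), with the squared-cosine prior on the interval, bounds the Bayes risk of any estimator of $\theta$ below by $(\mathcal I+\pi^2\Gamma/t^2)^{-1}$. Bounded convergence removes the cutoff, so the bound applies to $\tilde\theta$.

By Lemma 3.3, $|\tilde\alpha-\alpha_\theta|\ge K'|\tilde\theta-\theta|-o(\Gamma^{-1/2})$. Also $\Gamma(\tilde\theta-\theta)^2\le4t^2$. Taking $b\ge4K'^2t^2$ gives

$$\mathcal R\ge\frac{K'^2}{(1-\gamma)^{-1}+\pi^2/t^2}.$$

Let $t\to\infty$ and $\gamma\to0$. $\square$

**Remark 2.** Replication takes a vanishing share of the budget, but the result fails for data consisting only of independent pairs $(X,Y)$. From such data, even $\mathrm E[L^2]$ cannot be estimated at a guaranteed rate without further assumptions (Devroye et al. 2003).

## 4. Implementation with Costly Scenarios

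The preceding results treat integration under $P$ as free. For the undecomposed problem with smooth or hockey-stick $g$, we can also find the exact bound when it is not.

Let $l=1$ and $X_{(1)}=X$. A run costs $c$ and has variance $\sigma^2(x)$. The law $P$ is now unknown, each independent scenario costs $c_0>0$, and runs may be made only at scenarios already drawn. A tilt may also multiply $P$ by $1+\theta s_0(x)$, with $s_0$ bounded and centered.

**Theorem 4.1.** *In this model, suppose that Assumption 1 and either (S) or (H) hold, and that $v=\mathrm{Var}[g(L)]>0$. Put*

$$V^{**}=\Big(\sqrt{c_0v}+\sqrt c\;\mathrm E\big[|g'(L)|\,\sigma(X)\big]\Big)^2.$$

*Every sequence of procedures has $\mathcal R\ge V^{**}$. Moreover, there is a procedure with $\sqrt\Gamma(\tilde\alpha-\alpha_\theta)\Rightarrow\mathcal N(0,V^{**})$ under every tilt with $\theta=O(\Gamma^{-1/2})$.*

The procedure is given with the proof in Section A.4. It requires only sampling, nearest-neighbor searches and averages.

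## 5. Portfolio Risk Measurement

### 5.1. The Value of Decomposition

We return to the cost model of Section 2. In parts (a) and (b) below, $Y^i$ has conditional variance $\sigma_i^2(X_{(i)})$, and $\kappa_i=\mathrm E[|w_i|\sigma_i]$.

**Proposition 5.1.** *Let Assumptions 1 and 2 hold.*

*(a) If the run types are the individual groups, then $V^*$ is given by (3).*

*(b) Suppose that the only type is the whole portfolio, at cost $c$. If the $X_{(i)}$ are independent and the outputs are conditionally uncorrelated, then $V^*=c\sum_i\kappa_i^2$.*

*(c) Suppose that the only type is the whole portfolio, with arbitrary dependence. In cases (S) and (H), $V^*\le c\,(\mathrm E[|g'(L)|\sigma])^2$, where $\sigma^2$ is the conditional variance of $\sum_iY^i$. The right side is the bound when only the total loss is observed.*

**Proof.** Conditional Jensen's inequality gives $\mathrm E[|u_i|\sigma_i]\ge\kappa_i$ for feasible $u$, with equality for $u_i=w_i$. This proves (a). A further application of Jensen's inequality proves the lower bound in (b).

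For equality in (b), put $q_i=|w_i|\sigma_i/\kappa_i$, or $q_i=1$ if $\kappa_i=0$. Then $u_i=w_i\prod_{j\ne i}q_j$ is feasible, and $|u_i|\sigma_i=\kappa_i\prod_jq_j$. For (c), take $u_i=g'(L)$ for all $i$. $\square$

The gain in (c) can be large. Take $g(t)=t^2$ and $l$ independent, identically distributed groups with centered losses and a constant noise level. Then $w_i=2m_i$, and decomposition reduces the optimal variance by the factor $(\mathrm E|L|/\mathrm E|m_1|)^2$, which grows linearly in $l$.

The optimization in (4) also matters. If two groups have exactly offsetting noise of unit variance, then (c) gives $V^*=0$. The group-by-group weights $u_i=w_i$ give instead $N(u)^2=c\,(\mathrm E|w_1-w_2|)^2$.

### 5.2. Value at Risk and Expected Shortfall

Fix $p\in(0,1)$. Let the value at risk $q$ satisfy $\Pr(L\ge q)=p$, and let the expected shortfall be $\mathrm E[L\mid L\ge q]$. The next theorem is proved in Section A.5.

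**Theorem 5.1.** *Let Assumption 1 hold, and let $L$ have a bounded density $f$ that is bounded away from zero near $q$. For value at risk, assume also that the portfolio is diversified. Define $V_{\rm ES}$ and $V_{\rm VaR}$ by (4), with respective weights*

$$w_i=\frac{\Pr(L\ge q\mid X_{(i)})}p,\qquad w_i=\frac{f_{L\mid X_{(i)}}(q)}{f(q)}.$$

*Each risk measure has an estimator whose error, multiplied by $\sqrt\Gamma$, converges to a centered normal law with the corresponding variance. This holds under every tilt with $\theta=O(\Gamma^{-1/2})$. Under Assumption 3, no procedure has smaller local asymptotic risk.*

*In the setting of Proposition 5.1(a),*

$$V_{\rm ES}=\Big(\sum_i\sqrt{c_i}\,\mathrm E[\sigma_i\mid L\ge q]\Big)^2,\qquad V_{\rm VaR}=\Big(\sum_i\sqrt{c_i}\,\mathrm E[\sigma_i\mid L=q]\Big)^2.$$

For comparison, repricing the portfolio at one scenario $x$, with the best division of the budget among groups, has variance $(\sum_i\sqrt{c_i}\sigma_i(x))^2/\Gamma$. If the noise levels do not depend on the scenario, the three constants coincide. In that case, value at risk and expected shortfall at any fixed level require asymptotically the same inner simulation as one price of equal accuracy.

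## 6. Conclusions

We have identified the efficiency bound for nested estimation with decomposed portfolios and attained it with a hybrid estimator. Under our assumptions, neither the dimension nor the smoothness of the pricing functions limits first-order efficiency. The decomposition can lower the optimal constant, and for diversified portfolios it permits square-root estimation of loss probabilities.

The results are asymptotic for a fixed model. The budget at which the limit becomes accurate depends on the smoother, and hence may still depend on the dimension. Our tuning exponents were chosen to simplify the proofs, and we have not tested them numerically. We make no claim for indicators without diversification.

## Appendix

### A.1. Proof of Lemma 2.1

If $h$ satisfies (5) and $Au=w$, then $\langle w,h\rangle=\sum_a\mathrm E[u_a^\top h_a]\le N(u)$. Hence $\langle w,h\rangle\le K$.

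Conversely, the Hahn–Banach and Riesz theorems give $h\in\mathcal W$ with $\langle w,h\rangle=K(w)$ and $\langle w',h\rangle\le K(w')$ for all $w'$. In particular, $\langle Au,h\rangle\le N(u)$ for all $u$.

Take $u_a=\pm v1_E$ for one type, and zero for the others. Here $E$ is an arbitrary measurable set and $v$ has rational coordinates. This gives (5) almost everywhere for all rational $v$, and continuity extends it to all $v$. $\square$

### A.2. Proof of Lemma 3.1

We use the following theorem of Stone (1977). Suppose that the response has a finite $r$th moment, $r\ge1$, and that the number of neighbors tends to infinity and is $o(n)$. Then the nearest-neighbor estimate, with ties sharing their weight, has expected $r$th-power error tending to zero. This holds for every law of the covariate in Euclidean space.

It follows that $\mathrm E\|\hat m_i-m_i\|_8^8\to0$ and $\mathrm E\|\hat\Sigma_a-\Sigma_a\|_4^4\to0$. Hence $\zeta^4\to0$ in $L^2$, and (7) has a bounded second moment. Therefore $\mathrm E(\tilde\eta-\zeta^4)^2\le C/n$ and $\hat\eta\to0$ in $L^2$. This gives the assertions about $\delta$. Finally,

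$$\delta^{-4r}\zeta^4\le\delta^{-4r}\hat\eta+\delta^{-4r}|\tilde\eta-\zeta^4|\le C_r\big(\sqrt{\hat\eta}+\hat\eta\big)+\log^{4r}(e+n)\,|\tilde\eta-\zeta^4|,$$

and the right side tends to zero in $L^2$. $\square$

### A.3. Proof of Lemma 3.3

Case (S) follows from Taylor's theorem. Case (H) follows from dominated convergence, since $\Pr(L=y)=0$.

In case (I), put $H_r=\sum_{i\in I_r}h_i$. We must show that the derivative at zero is

$$\mathrm E[H_1f_2(y-L_1)]+\mathrm E[H_2f_1(y-L_2)].\tag{A.1}$$

We prove this for arbitrary square-integrable functions $H_r$ of the factors of $I_r$.

First let each $H_r$ take finitely many values. Given $X_0$, the variable $L_r$ has a subdensity $f_{r,z}\le\Lambda$ on the event $\{H_r=z\}$. On $\{H_1=z,H_2=z'\}$, the loss has subdensity $f_{1,z}*f_{2,z'}$. This is continuous and bounded by $\Lambda$, as the convolution of a subprobability density with a function bounded by $\Lambda$. By dominated convergence, the derivative is

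$$\mathrm E\sum_{z,z'}(z+z')(f_{1,z}*f_{2,z'})(y),$$

which equals (A.1).

In general, fix $B\ge1$. Define $H_r^\pm$ by rounding $H_r$ up or down to a multiple of $1/B$ on $\{|H_r|\le B\}$, and by zero elsewhere. When both $|H_r|\le B$, the indicator for $H$ lies between those for $H^-$ and $H^+$.

Otherwise, any of the three indicators can differ from $1_{\{L\ge y\}}$ only if $|L-y|\le3|\theta|\max_r|H_r|$. Conditioning on $X_0$ and on each part in turn bounds the probability of this event by

$$6|\theta|\sum_r\mathrm E\big[\Lambda|H_r|1_{\{|H_r|>B\}}\big].$$

Divide by $|\theta|$, let $\theta\to0$, and then let $B\to\infty$. The expressions (A.1) for $H^\pm$ converge to that for $H$. $\square$

### A.4. Proof of Theorem 4.1

*Lower bound.* Choose a bounded centered $s_0$ with $\mathrm Es_0^2\le c_0$ and $\mathrm E[s_0g(L)]\ge(1-\gamma)\sqrt{c_0v}$. Combine it with the tilt in the proof of Theorem 3.2. The derivative of $\alpha_\theta$ becomes $\mathrm E[s_0g(L)]+\langle w,h\rangle\ge(1-\gamma)\sqrt{V^{**}}$. Each draw or run carries information at most $(1+o(1))/(1-\gamma)$ times its cost. The rest of that proof applies unchanged.

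*Attainment.* Perform Steps 1 and 4, including scenario costs in their budgets. In cases (S) and (H), these steps need only independent draws from $P$. Put

$$u=g_\delta'(\hat L),\qquad\rho=|u|(\hat\sigma^2+\delta^4)^{1/2},\qquad z=\mathrm E[|g'(L)|\sigma].$$

From $n$ further scenarios, compute the sample variance $\hat v$ of $g_\delta(\hat L)$ and the sample mean $\bar\rho$ of $\rho$. By Lemma 3.1, $\|g_\delta(\hat L)\|_4$ and $\|\rho\|_2$ are $O_P(1)$, and $\|g_\delta(\hat L)-g(L)\|_2=o_P(1)$. Together with (10) and (11), this gives $\hat v\to v$ and $\bar\rho\to z$ in probability.

Let $\Gamma_1=(1-o_P(1))\Gamma$ be the remaining budget, and set

$$\beta=\sqrt{\frac{c_0}{c(\hat v+\delta)}},\qquad n_1=\left\lfloor\frac{(1-\delta)\Gamma_1}{c_0+c\beta\bar\rho}\right\rfloor.$$

Draw $n_1$ scenarios. At each, make a Poisson number of runs with mean $\beta\rho$, and record

$$D=g_\delta(\hat L)+\sum_{\text{runs}}\frac{u\,(Y-\hat L)}{\beta\rho}.$$

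Return the average of the $D$ values plus $Q$. Abandon this stage and return zero if its cost would exceed $\Gamma_1$. The realized cost per scenario differs from $c_0+c\beta\bar\rho$ by $O_P(n^{-1/2})=o_P(\delta)$, so abandonment has vanishing probability.

Given its scenario, $D$ has mean $g_\delta(\hat L)+u(L-\hat L)$. This integrates to the first two terms of (8), and its $L^2(P)$ distance from $g(L)$ is $o_P(1)$. As in (12), the conditional variance of $D$ averages to $(z+o_P(1))/\beta$. Rosenthal's inequality and $\rho\ge\delta^2|u|$ bound the third absolute moment by $O_P(\delta^{-4})$.

Lyapunov's theorem and (16) now give asymptotic normality. With $\beta_*=\sqrt{c_0/(cv)}$, the variance is

$$(v+z/\beta_*)(c_0+c\beta_*z)=V^{**}.$$

Under a tilt, the other stages are unaffected in total variation, as in Theorem 3.1. The variance of $D$ changes by $o_P(1)$, and the third-moment bound persists. Its mean changes by $\theta(\mathrm E[s_0g(L)]+\langle w,h\rangle)+o_P(\theta)$, which matches $\alpha_\theta-\alpha$. $\square$

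### A.5. Proof of Theorem 5.1

*A preliminary quantile.* To estimate $\Pr(L\ge y)$ at a given $y$, write a smoothed indicator as the indicator smoothed at scale one plus dyadic bumps. By (6), the first term has an unbiased estimator of bounded work. Give each term the budget $\Gamma^{0.98}$. The bounds below are uniform in $y$, because $f$ is bounded.

Stopping at scale $\Gamma^{-0.26}$ and using Lemma 3.2(a) gives bias $O(\Gamma^{-0.26})$ and variance $O(\Gamma^{-0.538})$. For a diversified portfolio, stopping at scale $1/\Gamma$ and using Lemma 3.2(b) gives bias $O(1/\Gamma)$ and variance $O(\Gamma^{-0.98})$. The errors are thus $O(\Gamma^{-0.26})$ and $O(\Gamma^{-0.48})$, respectively, with probability $1-O(\Gamma^{-0.018})$.

Use these estimates to bisect $[-\Gamma,\Gamma]$ down to length $1/\Gamma$. There are $O(\log\Gamma)$ steps, so all estimates obey the error bound with probability tending to one. The tail probabilities at the final endpoints then bracket $p$, up to that error. Since $f$ is bounded below near $q$, the midpoint $\hat q$ satisfies

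$$\hat q-q=O_P(\Gamma^{-0.26}),\qquad\text{and}\qquad\hat q-q=O_P(\Gamma^{-0.48})\ \text{ under diversification}.$$

Under diversification, $f$ is Lipschitz. A difference quotient at $\hat q$ with step $\Gamma^{-0.24}$ then gives $\hat f=f(q)+O_P(\Gamma^{-0.24})$. The total expected cost is $o(\Gamma)$, so these statements persist under tilts.

*The estimators.* Spend the remaining budget on the hybrid estimator with threshold $\hat q$. Denote it by $\hat\alpha_H$ for the hockey-stick function and by $\hat\alpha_I$ for the indicator. Set

$$\widehat{\rm ES}=\hat q+\hat\alpha_H/p,\qquad \widehat{\rm VaR}=\hat q+(\hat\alpha_I-p)/\hat f.$$

The bounds of Section 3 are uniform in the threshold. If $w$ is evaluated at $q$, then (10) acquires only an additional term of order $|\hat q-q|^{1/2}$. Hence (18) holds with $\alpha$ evaluated at $\hat q$ and $w$ at $q$.

The function $y\mapsto y+\mathrm E(L-y)^+/p$ has a Lipschitz derivative and attains its minimum, the expected shortfall, at $q$. Using $\hat q$ therefore adds an error $O_P(\Gamma^{-0.52})$. For value at risk, the Newton step leaves an error

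$$O_P\big(|\hat q-q|\,|\hat f-f(q)|+|\hat q-q|^2\big)=O_P(\Gamma^{-0.72}).$$

Both errors are negligible.

*Derivatives along a tilt.* The variational formula for expected shortfall (Rockafellar and Uryasev 2002) gives

$$\mathrm E[(L+\theta H)1_{\{L\ge q\}}]/p\ \le\ {\rm ES}_\theta\ \le\ q+\mathrm E(L+\theta H-q)^+/p.$$

Both bounds equal ${\rm ES}+\theta\langle w,h\rangle+o(\theta)$, with the expected-shortfall weights.

For value at risk, apply Lemma 3.3 with $h_1-z$ in place of $h_1$, where $z$ is any constant. With the value-at-risk weights, this gives

$$\Pr(L+\theta H\ge q+\theta z)=p+\theta f(q)\big(\langle w,h\rangle-z\big)+o(\theta).$$

Taking $z$ on either side of $\langle w,h\rangle$ shows that the tilted quantile is $q+\theta\langle w,h\rangle+o(\theta)$.

These expansions and (18) prove the limit laws. They also prove the lower bounds, because the proof of Theorem 3.2 uses the target only through such an expansion. The explicit formulas follow from Proposition 5.1(a) and Bayes' rule. $\square$
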